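# Sharp limits on decoding Gaussian stimuli from convex, log-concave Poisson encoding models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear–nonlinear Poisson models are easy to fit when the nonlinearity is convex and log-concave. We determine what this condition costs in coding accuracy. Let a $d$-dimensional standard Gaussian stimulus be encoded by any finite number of conditionally independent Poisson cells, which together fire at most $S\ge d$ spikes on average. Under the condition, the best mean squared decoding error per coordinate is of order $\sqrt d/(S\log(2S/d))$, uniformly in $d$ and $S$. The leading constant tends to $2\sqrt e$ as $d$ and $S/d$ grow. Threshold-linear cells attain this limit, while exponential and superlinear power-law cells miss it by the logarithm. Without convexity the limit can be beaten polynomially: the best error for general monotonic nonlinearities is of order $d^{3/2}/S^2$.

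## 1. Introduction

An encoding model is a tool for fitting spike trains, but it is also a hypothesis about a code. Any restriction imposed on the model for computational convenience therefore restricts the codes that can be described, and it is natural to ask whether the efficient ones survive.

The standard restriction for linear–nonlinear Poisson (LNP) models is due to Paninski (2004). If the nonlinearity is convex and log-concave, then the log-likelihood is concave for all data, and a log-concave stimulus prior gives a log-concave posterior. That paper observes that the condition forces a single filter and a monotonic, non-saturating nonlinearity. It lists the exponential, an exponential-linear function and the rectified powers $u_+^\alpha$, $\alpha\ge1$, as admissible examples. It does not ask how accurately such cells can be decoded.

Work on optimal population codes has largely used Fisher information (Zhang and Sejnowski 1999, Ganguli and Simoncelli 2014), or has computed the exact error for particular tuning shapes (Yaeli and Meir 2010, Harel and Meir 2020). Neither approach gives a bound for the whole admissible class. Indeed, a single threshold-linear cell has infinite mean Fisher information, so the usual Bayesian Cramér–Rao bound is zero.

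Here we find the best decoding error in this class, for Gaussian stimuli and a budget of at least one spike per stimulus dimension. We prove a lower bound valid for every population size and every choice of filters and nonlinearities, and construct populations that match it. We then show that lowering the exponent $\alpha$ by any amount below the admissible range gives a polynomial improvement.

## 2. The model and the decoding error

The stimulus is $X\sim\mathcal N(0,I_d)$. A *population* is a finite collection of units whose spike counts $Y=(Y_i)$ are independent given $X$, with

$$Y_i\sim\mathrm{Poisson}\big(f_i(k_i\cdot X)\big).$$

We take $|k_i|=1$, absorbing gains, scales and offsets into the functions $f_i\ge0$. A unit may be a cell, or one time bin of a cell's response, so time-varying stimuli and spatiotemporal filters are included.

The decoding error of the population is

$$D=\frac1d\,E\,\big|X-E[X\mid Y]\big|^2 .$$

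No decoder, including the maximum *a posteriori* decoder, has smaller mean squared error. For a class $\mathcal G$ of nonlinearities, let $D_{\mathcal G}(S,d)$ be the infimum of $D$ over populations with all $f_i\in\mathcal G$ and $E\sum_iY_i\le S$. We consider the following classes of non-negative functions on the real line:

- $\mathcal F$, the convex and log-concave functions;
- $\mathcal C$, all convex functions;
- $\mathcal M$, all monotonic functions;
- $\mathcal E$, the exponentials $a\,e^{tu}$;
- $\mathcal P_\alpha$, the functions $a(u-b)_+^\alpha$, where $\alpha\ge0$ is fixed and $u_+^0=1\{u>0\}$.

Throughout, $r=S/d\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend at most on $\alpha$. The symbol $\asymp$ means equality up to such constants.

## 3. The cost of the condition

**Proposition 1.** *Let $\mathcal G$ be any of $\mathcal P_1\subset\mathcal F\subset\mathcal C$. For all $d\ge1$ and $S\ge d$,*

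$$D_{\mathcal G}(S,d)\asymp\frac{\sqrt d}{S\log(2S/d)} .$$

*If $d\to\infty$ and $S/d\to\infty$, at any relative rates, then*

$$D_{\mathcal G}(S,d)=\big(2\sqrt e+o(1)\big)\frac{\sqrt d}{S\log(S/d)} .$$

Thus no choice of admissible nonlinearities improves on simple rectification, even in the leading asymptotic constant. The limit comes from convexity, since dropping log-concavity changes nothing.

The lower bound also covers cells whose rate is a finite sum of non-negative convex functions of different projections, such as energy models. Such a cell is obtained by merging the spikes of several units, and merging cannot lower the error.

## 4. Examples

The next result places the other familiar nonlinearities on either side of this limit.

**Proposition 2.** *For all $d\ge1$ and $S\ge d$,*

$$D_{\mathcal E}\asymp D_{\mathcal P_\alpha}\asymp\frac{\sqrt d}{S}\qquad(\alpha>1),$$

$$D_{\mathcal P_\alpha}\asymp\frac1{\sqrt d}\Big(\frac dS\Big)^{2/(1+\alpha)}\qquad(0\le\alpha<1),$$

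$$D_{\mathcal M}\asymp\frac{d^{3/2}}{S^2}.$$

To compare these laws, fix a target error $\delta/\sqrt d$, with $\delta$ sufficiently small. The number of spikes required is then of the following order.

| Nonlinearity | Admissible | Spikes required |
|---|---|---|
| exponential, or power $\alpha>1$ | yes | $d/\delta$ |
| threshold-linear, or best in $\mathcal F$ | yes | $d/(\delta\log(1/\delta))$ |
| power $0<\alpha<1$ | no | $d/\delta^{(1+\alpha)/2}$ |
| step, or best monotonic | no | $d/\sqrt\delta$ |

Up to a logarithm, the condition squares the number of spikes needed per dimension. We prove the lower bounds of both propositions in section 5 and the upper bounds in section 6.

## 5. Lower bounds

We use two devices. Fisher information is replaced by the information carried about a small but finite perturbation of the stimulus. This information is then measured at a slightly reduced stimulus contrast, which discounts units with very high thresholds.

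Set

$$\epsilon=\frac2{3+\sqrt d},\qquad \sigma^2=\epsilon y,$$

where $0<y\le1/16$ will be chosen later. Let

$$\ell(p,p')=p\log(p/p')-p+p'$$

be the Kullback–Leibler divergence between two Poisson laws. For independent scalars $V\sim\mathcal N(0,1-\epsilon)$ and $Z\sim\mathcal N(0,1)$, define

$$N(f)=Ef(Z),\qquad \bar f(v)=Ef(v+\sigma Z),\qquad H(f)=E\,\ell\big(f(V+\sigma Z),\bar f(V)\big).$$

The spike budget says that $\sum_iN(f_i)\le S$.

### 5.1. Reduction to a single unit

**Lemma 1.** *If a population meets the budget and $H(f_i)\le R\,N(f_i)$ for every $i$, with $R>0$, then*

$$(\sqrt D+\sigma)^2\ \ge\ \frac{A\sigma^2}{2rR}\,(1-\chi\sqrt D)_+^2,\tag{1}$$

*where $A=(1-(2+\sqrt d)^{-2})^{d/2}$ and $\chi=(1-\epsilon^2)^{-(d+2)/4}$.*

Note that $A\ge1/2$, $\chi\le C$, and $A\to e^{-1/2}$ as $d\to\infty$.

**Proof.** Write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$. Let $E_v$ refer to the experiment in which $U\sim\gamma_v$ and $Z\sim\gamma_1$ are independent vectors, $X=U+\sigma Z$, and $Y$ is the response to $X$. Put

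$$v_0=1-\sigma^2,\qquad v_1=1-\epsilon,\qquad v=\frac{2v_0v_1}{v_0+v_1}.$$

The true experiment is $E_{v_0}$. Let $\hat X(Y)$ be its posterior mean; we use this same decoder in all three experiments. Direct calculation gives

$$\sqrt{\gamma_{v_0}\gamma_{v_1}}=a\,\gamma_v,\qquad a^2=\Big(1-\frac{(v_0-v_1)^2}{(v_0+v_1)^2}\Big)^{d/2}\ge A .\tag{2}$$

We first show that an accurate decoder must be correlated with $Z$. Under $E_v$, the coordinates of $X$ have variance $w=v+\sigma^2\in[1-\epsilon,1]$, and $E_v[Z\mid X,Y]=\sigma X/w$. Hence

$$E_v[(\hat X-U)\cdot Z]=\sigma d+\frac\sigma wE_v[(\hat X-X)\cdot X].$$

Changing measure and applying Cauchy–Schwarz,

$$\big|E_v[(\hat X-X)\cdot X]\big|\le\sqrt{dD}\,\Big(\int|x|^2\frac{\gamma_w^2}{\gamma_1}\Big)^{1/2}=wd\sqrt D\,\big(w(2-w)\big)^{-(d+2)/4}.$$

Since $w(2-w)\ge1-\epsilon^2$, we obtain

$$E_v[(\hat X-U)\cdot Z]\ge\sigma d\,(1-\chi\sqrt D).\tag{3}$$

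Now condition on $U=u$. Let $q(u)$ be the conditional mean of $|\hat X-u|^2$, and let $I(u)$ be the conditional mutual information between $Z$ and $Y$. Neither depends on the law of $U$. A distribution with mean $\zeta$ has divergence at least $|\zeta|^2/2$ from $\gamma_1$. Applying this to the posterior of $Z$, and then using Cauchy–Schwarz, gives

$$E[(\hat X-u)\cdot Z\mid U=u]\le\sqrt{2q(u)I(u)}.$$

Integrating against (2), we find

$$a\,E_v[(\hat X-U)\cdot Z]\le\big(E_{v_0}q(U)\big)^{1/2}\big(2E_{v_1}I(U)\big)^{1/2}.\tag{4}$$

By the triangle inequality, $E_{v_0}q(U)\le d(\sqrt D+\sigma)^2$. Mutual information is at most the mean divergence of the response law from any fixed reference law. Taking as reference the independent Poisson counts with means $\bar f_i(k_i\cdot u)$ gives

$$E_{v_1}I(U)\le\sum_iH(f_i)\le RS .$$

Substituting these two bounds and (3) into (4) proves (1). □

### 5.2. Information per spike

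Define $\psi_\alpha(y)$ to be $y^{(1+\alpha)/2}$ for $\alpha<1$, $y\log(1/y)$ for $\alpha=1$, and $y$ for $\alpha>1$.

**Lemma 2.** *Every $f\in\mathcal P_\alpha$ satisfies $H(f)\le C\psi_\alpha(y)N(f)$. For $\alpha=1$, more precisely,*

$$H(f)\le\Big[\Big(\frac1{2e}+C\sqrt\epsilon\Big)y\log\frac1y+Cy\Big]N(f).\tag{5}$$

*The bounds for $\alpha=1$ hold on all of $\mathcal C$, and the bound for $\alpha=0$ holds on all of $\mathcal M$. On $\mathcal E$ we have $H(f)\le yN(f)$.*

**Proof.** By homogeneity, take $f(u)=(u-b)_+^\alpha$. Put $\xi=(z+Z)_+^\alpha$ and

$$\kappa(z)=E\,\ell(\xi,E\xi)=\min_{p>0}E\,\ell(\xi,p).$$

Write $\phi$ and $\phi_V$ for the densities of $Z$ and $V$. Scaling gives

$$H(f)=\sigma^{\alpha+1}\int\kappa(z)\,\phi_V(b+\sigma z)\,dz .\tag{6}$$

We claim that

$$\kappa(z)\le Ce^{-z^2/4}\quad(z\le1),\qquad \kappa(z)\le\tfrac12\alpha^2z^{\alpha-2}+Cz^{\alpha-3}\quad(z\ge1).\tag{7}$$

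For $z\le0$, choose $p=e^{-z^2/4}$. Then $\ell(\xi,p)\le\xi^2+\xi z^2/4+p$, and both $E\xi$ and $E\xi^2$ are at most $Ce^{-z^2/2}$. On $[0,1]$, $\kappa$ is bounded. For $z\ge1$, choose $p=z^\alpha$ and apply, with $t=Z/z$, the inequality

$$\ell\big((1+t)_+^\alpha,1\big)\le\tfrac12\alpha^2t^2+C\big(|t|^3+|t|^{\alpha+3}\big).$$

This follows from Taylor's theorem for $|t|\le1/2$, and from the growth of the left-hand side otherwise. Thus (7) holds.

*Thresholds $b\ge0$.* Let $B=b+\alpha+1$, and let $T$ have the gamma law with shape $\alpha+1$ and rate $B$. Then

$$N(f)=\phi(b)\,\Gamma(\alpha+1)B^{-\alpha-1}\,Ee^{(\alpha+1)T-T^2/2}\ \ge\ \phi(b)\,\Gamma(\alpha+1)B^{-\alpha-1},$$

by Jensen's inequality, because the exponent has non-negative mean. Also

$$\phi_V(b+\sigma z)\le\frac{\phi(b)\,e^{-\epsilon b^2/2}}{\sqrt{1-\epsilon}}\exp\Big(-\frac{b\sigma z+\sigma^2z^2/2}{1-\epsilon}\Big).$$

We integrate $\kappa$ against the last exponential factor. By (7), the range $z\le1$ contributes at most

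$$C\exp\big(b^2\sigma^2/(1-\epsilon)^2\big)\le Ce^{\epsilon b^2/4}.$$

For $z\ge1$ the factor is at most $\min(1,Ce^{-\sigma Bz})$. This range therefore contributes at most $C+g(\sigma B)$, where

$$g(t)=0\ \ (\alpha<1),\qquad g(t)=\tfrac12\log_+(1/t)\ \ (\alpha=1),\qquad g(t)=Ct^{1-\alpha}\ \ (\alpha>1).$$

Consequently

$$\frac{H(f)}{N(f)}\le\frac{(\sigma B)^{\alpha+1}}{\Gamma(\alpha+1)\sqrt{1-\epsilon}}\Big[Ce^{-\epsilon b^2/4}+e^{-\epsilon b^2/2}g(\sigma B)\Big].$$

Write $(\sigma B)^2=ys$, where $s=\epsilon B^2\le2\epsilon b^2+C$. The first term is at most $Cy^{(\alpha+1)/2}$, uniformly in $b$. For $\alpha>1$, the second is at most $Cy$. For $\alpha=1$, the second is at most

$$\frac{y}{4\sqrt{1-\epsilon}}\,s\,e^{-\epsilon b^2/2}\Big(\log\frac1y+\log_+\frac1s\Big).$$

Here $s\log_+(1/s)\le1$ and $s\,e^{-\epsilon b^2/2}\le(\sqrt{2/e}+2\sqrt\epsilon)^2$, which gives (5).

*Thresholds $b<0$.* Now $N(f)\ge c$. Split (6) at $z=1$ and $z=1/\sigma$. On the first two pieces use $\phi_V\le C$. On the third use $\phi_V\le\sqrt2\,\phi$ and $(\sigma z)^{\alpha-2}\le(\sigma z)^\alpha$. This gives

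$$H(f)\le C\sigma^{\alpha+1}+C\sigma^2\int_\sigma^1t^{\alpha-2}dt+C\sigma^2N(f)\le C\psi_\alpha(\epsilon y)N(f).$$

For $\alpha\ne1$ this suffices. For $\alpha=1$, we have $\psi_1(\epsilon y)\le\epsilon y\log(1/y)+y$, which again gives (5).

*The other classes.* The function $\ell$ is non-negative, jointly convex and homogeneous of degree one. Hence $H$ is subadditive under positive mixtures, while $N$ is additive. Both are invariant under $u\mapsto-u$, and $H$ vanishes on constants.

A non-negative convex function is its infimum plus a positive mixture of the functions $(u-b)_+$ and $(b-u)_+$. A non-negative monotonic function is, almost everywhere, its infimum plus a positive mixture of steps. This proves the claims for $\mathcal C$ and $\mathcal M$. Finally, for $f(u)=e^{tu}$,

$$\frac{H(f)}{N(f)}=\tfrac12t^2\sigma^2e^{-t^2(\epsilon-\sigma^2)/2}\le\frac{y}{e(1-y)}\le y.\qquad\square$$

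### 5.3. Choice of the perturbation size

If $\chi\sqrt D>1/2$, then $D\ge c$, and all the lower bounds stated with $\asymp$ hold. Otherwise (1) gives

$$\sqrt D\ge\sigma\big((16rR)^{-1/2}-1\big),$$

so $D\ge\epsilon y$ whenever $rR\le1/64$. By lemma 2, the following choices meet this requirement when $c$ is small enough:

- $y=c\,r^{-2/(1+\alpha)}$ for $\mathcal P_\alpha$ with $\alpha<1$, and $y=c\,r^{-2}$ for $\mathcal M$;
- $y=c/(r\log2r)$ for $\mathcal C$;
- $y=c/r$ for $\mathcal E$, and for $\mathcal P_\alpha$ with $\alpha>1$.

Since $\epsilon\asymp d^{-1/2}$, these are the stated orders.

For the constant in proposition 1, let $d,r\to\infty$ and take $y=1/(r\log^2r)$. By (5), we may use $R=(1+o(1))\,y\log r/(2e)$. We may also assume that $D\le4/(\sqrt d\,r\log r)$, since $4>2\sqrt e$. Then (1) becomes

$$(\sqrt D+\sigma)^2\ge(1-o(1))\frac{\sqrt e\,\epsilon}{r\log r}=\frac{2\sqrt e-o(1)}{\sqrt d\,r\log r}.$$

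As $\sigma^2=\epsilon/(r\log^2r)$ is negligible compared with the right-hand side, the same bound holds for $D$.

## 6. Populations that attain the bounds

We first use a continuum of units, and discretize it in section 6.4.

### 6.1. Construction

The construction rests on the identity

$$e^u=\frac1{\Gamma(\alpha+1)}\int(u-b)_+^\alpha\,e^b\,db .$$

An exponential unit can thus be split into rectifying units at no cost in spikes. After the split, each spike also reports a threshold that the input has exceeded.

Let $\beta^2=1/(1+\sqrt d)$ and $\theta=\beta X$. Label units by $(k,b)\in\mathbb R^d\times\mathbb R$, where $k$ is no longer normalized. Give the spikes the Poisson intensity

$$S(1-\beta^2)^{d/2}\,\frac{(k\cdot\theta-b)_+^\alpha}{\Gamma(\alpha+1)}\;\gamma_1(k)\,e^b\,dk\,db .$$

Substitute $G=k\cdot\theta-b$ and complete the square in $k$. Given $X$, the number $n$ of spikes is then Poisson with mean $SW$, where

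$$W=(1-\beta^2)^{d/2}e^{|\theta|^2/2},\qquad EW=1 .$$

Given also $n$, the labels of the spikes are

$$k_j=\theta+z_j,\qquad b_j=k_j\cdot\theta-G_j,\qquad j=1,\dots,n.\tag{8}$$

Here the $z_j$ are standard Gaussian vectors, the $G_j$ have density $t^\alpha e^{-t}/\Gamma(\alpha+1)$ on $t>0$, and all are independent. Decoding has become linear regression with gamma-distributed errors. Merging the units that share a filter gives an exponential population, which reveals only the $k_j$.

### 6.2. Decoders

**Lemma 3.** *Fix $\theta$ and $n$ in (8), and put $\nu=n/d$ and $Q=1+|\theta|^2/d$. There are estimators whose risk $E|\hat\theta-\theta|^2$ is at most*

(a) *$2Qd/(n+1)$ for every $n\ge0$, using only the $k_j$;*

(b) *$\dfrac2{\nu\log\nu}\Big(1+\dfrac{CQ}{\sqrt{\log\nu}}\Big)$, if $\alpha=1$ and $\nu$ exceeds an absolute constant;*

(c) *$C\nu^{-2/(1+\alpha)}$, if $\alpha<1$ and $\nu\ge1$.*

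**Proof.** (a) Use the population vector $\bar k=n^{-1}\sum_jk_j$, whose risk is $d/n$, or use zero if $n=0$.

(b) We correct a population vector, giving most weight to spikes fired just above threshold. Set

$$L=\log\nu,\qquad m=\lceil n/\sqrt L\rceil,\qquad\eta=\sqrt{d/m},\qquad\rho(t)=\frac1{\max(t,\eta)},$$

and let $M(h)=\int_0^\infty\rho(t-h)e^{-t}dt$. Then $|M'|\le\int|\rho'|=1/\eta$, and

$$M_0:=M(0)=\log(1/\eta)+O(1)=L/2+O(\log L).$$

Let $\tilde\theta$ be the mean of $k_1,\dots,k_m$, and define

$$\hat\theta=\tilde\theta+\frac1{(n-m)M_0}\sum_{j>m}\xi_j,\qquad\xi_j=(k_j-\tilde\theta)\,\rho(k_j\cdot\tilde\theta-b_j).$$

Write $\Delta=\theta-\tilde\theta\sim\mathcal N(0,I_d/m)$. Dropping the index $j$, we have $\xi=(z+\Delta)\rho(G-h)$, where $h=(\theta+z)\cdot\Delta$. Given $z$, the variable $h$ is centered Gaussian with variance $|\theta+z|^2/m$, so

$$Eh^4\le CQ^2\eta^4.\tag{9}$$

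Integration by parts, first in $z$ and then in $G$, gives

$$E[\xi\mid\Delta]=\Delta\,E[(\rho-\rho')(G-h)\mid\Delta]=\Delta\,E[M(h)\mid\Delta].$$

The conditional bias of $\hat\theta$ is therefore $\Delta\,E[M(h)-M_0\mid\Delta]/M_0$. By (9) and Cauchy–Schwarz, its mean squared length is at most

$$\frac{E[|\Delta|^2h^2]}{\eta^2M_0^2}\le\frac{CQ\eta^2}{M_0^2}\le\frac{CQ}{\nu L^{3/2}}.$$

For the variance, the inequality $t\le\max(t-h,\eta)+|h|$ gives

$$\int_0^\infty\rho(t-h)^2\,te^{-t}dt\le M(h)+|h|\Big(\frac{|h|}{\eta^2}+\frac2\eta\Big)\le M_0+3+\frac{2h^2}{\eta^2}.$$

Since $z+\Delta\sim\mathcal N(0,(1+1/m)I_d)$ and $M_0/m\le C$, another use of (9) yields $E|\xi|^2\le d(M_0+CQ)$. The $\xi_j$ are independent given $\Delta$, so the conditional variance contributes at most

$$\frac{d(M_0+CQ)}{(n-m)M_0^2}\le\frac2{\nu L}\Big(1+\frac{CQ}{\sqrt L}\Big).$$

Adding the two contributions proves (b).

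(c) Let $\hat\theta$ minimize $\bar k\cdot t$ subject to $|t-\bar k|\le1/2$ and $k_j\cdot t\ge b_j$ for all $j$. If there is no feasible point, take $\hat\theta=\bar k$. Write $\Delta=\hat\theta-\theta$ and $\bar z=\bar k-\theta$. Always $|\Delta|\le1/2+|\bar z|$. Hence the event $|\bar z|>1/2$ contributes at most $16E|\bar z|^4\le48\nu^{-2}$ to the risk.

If $|\bar z|\le1/2$, then $|\Delta|\le1$ and $\theta$ is feasible. Thus $\bar k\cdot\Delta\le0$ and $k_j\cdot\Delta\ge-G_j$, so

$$(z_j-\bar z)\cdot\Delta\ge-G_j\quad\text{for all }j.$$

Fix $g\in(0,1]$. It follows that $|\Delta|\le2g$, provided that every halfspace $\{z:z\cdot u\le-1\}$ with $|u|=1$ contains some $z_j$ with $G_j\le g$.

We use the following bound of Blumer *et al* (1989). Suppose a class of halfspaces has Vapnik–Chervonenkis dimension at most $d+1$, and each member has probability greater than $p$. Then $J\ge\max(d+1,8/p)$ independent samples miss some member with probability at most

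$$2\big(2eJ/(d+1)\big)^{d+1}2^{-pJ/2}.$$

Here we may take $p=0.15$. The failure probability is then at most $e^{Cd-cJ}$ for every $J\ge0$, this bound being trivial for small $J$.

Apply this conditionally on the $G_j$, with $J=\#\{j:G_j\le g\}$. Since $J$ is binomial with mean at least $cng^{1+\alpha}$,

$$P\big(|\bar z|\le\tfrac12,\ |\Delta|>2g\big)\le\min\big\{1,\exp(Cd-cng^{1+\alpha})\big\}.$$

Integrating against $8g\,dg$ over $(0,1/2)$ gives at most $C\nu^{-2/(1+\alpha)}$. □

### 6.3. Averaging over the stimulus

For any decoder,

$$D\le\frac{1+\sqrt d}{d}\,E|\hat\theta-\theta|^2 .\tag{10}$$

For fixed $p>0$, the moment

$$EW^{-p}=(1-\beta^2)^{-pd/2}(1+p\beta^2)^{-d/2}$$

is bounded uniformly in $d$, because $\beta^2\le1/2$ and $d\beta^4\le1$. In particular,

$$EW^{-1}=(1-\beta^4)^{-d/2}\to\sqrt e\qquad(d\to\infty).$$

We also have $EQ^2\le C$, and the Poisson bounds

$$E[(n+1)^{-1}\mid X]\le(SW)^{-1},\qquad E[(n+1)^{-3}\mid X]\le6(SW)^{-3}.$$

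Jensen's inequality and Cauchy–Schwarz now give

$$E\Big[Q\Big(\frac d{n+1}\Big)^p\Big]\le Cr^{-p},\qquad1\le p\le3.\tag{11}$$

Decoder (a), with (10) and (11), gives $D\le C/(\sqrt d\,r)$. This is the required bound for $\mathcal E$ and for $\alpha>1$. It also covers $\alpha=1$ when $r$ is bounded.

For $\alpha<1$, use (c) when $n\ge d$ and (a) otherwise. In both cases the risk is at most $CQ(d/(n+1))^{2/(1+\alpha)}$, and (11) gives the required bound. The case $\alpha=0$ covers $\mathcal M$.

For $\alpha=1$ and large $r$, put $t=r/\log r$. Use (a) when $\nu<t$, and (b) otherwise. On the first event $n+1\le2dt$, so by (11) it contributes at most

$$8t^2\,E\big[Q(d/(n+1))^3\big]\le\frac{C}{r\log^2r}.$$

On the second event, $\log\nu\ge\log t$ and $1/\nu\le(1+1/t)\,d/(n+1)$. Therefore

$$E|\hat\theta-\theta|^2\le(2+o(1))\frac{EW^{-1}}{r\log r}$$

as $r\to\infty$, uniformly in $d$. With (10), this gives both upper bounds of proposition 1 for the continuum population.

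### 6.4. Finite populations

Write the continuum intensity as $\lambda_\omega(x)\,\Pi(d\omega)$, where $\omega$ is the label. Away from $k=0$, the map $\omega\mapsto\lambda_\omega$ is continuous into $L^1(\gamma_1)$. Choose a compact set of labels, avoiding $k=0$, that accounts for nearly all of the expected count. Cut it into finitely many small pieces $K$. Replace each piece by one unit of rate $\Pi(K)\lambda_{\omega_K}$, with $\omega_K\in K$.

Let the decoder attach to each spike of this unit a random label, drawn from $\Pi$ conditioned on $K$. The resulting Poisson intensity is arbitrarily close to the continuum intensity in $L^1(\gamma_1\times\Pi)$. This remains true after the gains are rescaled to meet the budget. The two Poisson processes can thus be coupled to agree with probability arbitrarily close to one.

Finally, project the estimate of $X$ onto a large fixed ball. This changes its continuum risk arbitrarily little, and bounds its loss by $2|X|^2$ plus a constant. The risks of the finite populations therefore approach the continuum risk, and their posterior means do at least as well. This completes the proofs of propositions 1 and 2. □

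## 7. Spike history and nonlinear inputs

Paninski (2004) suggests two ways to enlarge the model while keeping the likelihood concave. Familiar examples show that each escapes proposition 1, so the corresponding assumptions cannot be removed.

The first is to add fixed nonlinear functions of the stimulus to the input. With the single extra input $|x|^2$, exponential units can have Gaussian tuning curves of any width $w$. A uniform array of these has constant total rate $S$ (Yaeli and Meir 2010, Harel and Meir 2020). Reporting the center of any unit that fires, or zero if none does, gives $D\le e^{-S}+w^2$. Section 6.4 supplies finite approximations.

The second is spike-history dependence. Let cell $i$ have intensity $e^{a(x_i+t)}$ for $t\in[-T,T]$, and let it be refractory for the rest of the window after its first spike. If $|x_i|<T$, the spike time converges in probability to $-x_i$ as $a\to\infty$. Taking $T$ and then $a$ large, $d$ such cells achieve arbitrarily small error with at most $d$ spikes. This is a latency code of the kind proposed by Hopfield (1995). By contrast, Poisson cells satisfying the condition have error at least $c/\sqrt d$ on this budget, however finely their spike times are binned.

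## 8. Discussion

We have found the best accuracy with which convex, log-concave LNP populations can encode a Gaussian stimulus, for every budget $S\ge d$. The optimum is attained by threshold-linear cells, at the edge of the admissible power laws. Near one spike per dimension, the condition costs only a constant factor in error relative to general monotonic tuning. At $r$ spikes per dimension, it costs a factor of order $r/\log 2r$.

The closest work on multidimensional stimuli optimizes criteria based on Fisher information (Wang *et al* 2013, Yerxa *et al* 2020), or the exact error of uniform Gaussian tuning (Harel and Meir 2020). The failures of Fisher information as a design criterion are well known (Bethge *et al* 2002, Berens *et al* 2011), as is the advantage of binary tuning in short counting windows (Bethge *et al* 2003). We know of no earlier bound of the correct order for the whole convex, log-concave class.

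Several ingredients come from elsewhere. The rates $1/n$, $1/(n\log n)$ and $n^{-2/(1+\alpha)}$ are classical for locating a fixed density that vanishes like a power at its endpoint (Woodroofe 1972, Ibragimov and Has'minskii 1981, Smith 1985). Decoder (c) adapts the linear programming estimator of Smith (1994). Lemma 1 combines the idea of a weighted van Trees inequality (Gill and Levit 1995) with its entropic counterpart (see Aras *et al* 2019). For large $d$, the active units in our construction have thresholds near $d^{1/4}$ standard deviations, the scale found in the Gaussian perimeter problem for convex sets (Ball 1993, Nazarov 2003). What is new here is the bound over all populations, which may themselves depend on $S$ and $d$, together with constructions that match its order and, in the convex case, its constant.

Our upper bounds place no limit on the number of cells, so small populations may do worse. We have not found the exact constant in a fixed dimension, or treated non-Gaussian stimuli. Within its scope, however, the lower bound gives a check on the model class that requires no fitting. If a recorded population can be decoded more accurately than proposition 1 allows, then no independent LNP model with convex nonlinearities can reproduce both its mean spike count and its accuracy.

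## References

Aras E, Lee K-Y, Pananjady A and Courtade T 2019 A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors *Preprint* arXiv:1902.08582

Ball K 1993 The reverse isoperimetric problem for Gaussian measure *Discrete Comput. Geom.* **10** 411–20

Berens P, Ecker A, Gerwinn S, Tolias A and Bethge M 2011 Reassessing optimal neural population codes with neurometric functions *Proc. Natl Acad. Sci. USA* **108** 4423–8

Bethge M, Rotermund D and Pawelzik K 2002 Optimal short-term population coding: when Fisher information fails *Neural Computation* **14** 2317–51

Bethge M, Rotermund D and Pawelzik K 2003 Optimal neural rate coding leads to bimodal firing rate distributions *Network: Comput. Neural Syst.* **14** 303–19

Blumer A, Ehrenfeucht A, Haussler D and Warmuth M 1989 Learnability and the Vapnik–Chervonenkis dimension *J. ACM* **36** 929–65

Ganguli D and Simoncelli E 2014 Efficient sensory encoding and Bayesian inference with heterogeneous neural populations *Neural Computation* **26** 2103–34

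Gill R and Levit B 1995 Applications of the van Trees inequality: a Bayesian Cramér–Rao bound *Bernoulli* **1** 59–79

Harel Y and Meir R 2020 Optimal multivariate tuning with neuron-level and population-level energy constraints *Neural Computation* **32** 794–828

Hopfield J 1995 Pattern recognition computation using action potential timing for stimulus representation *Nature* **376** 33–6

Ibragimov I and Has'minskii R 1981 *Statistical Estimation: Asymptotic Theory* (New York: Springer)

Nazarov F 2003 On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure *Geometric Aspects of Functional Analysis (Lecture Notes in Mathematics* vol 1807) (Berlin: Springer) pp 169–87

Paninski L 2004 Maximum likelihood estimation of cascade point-process neural encoding models *Network: Comput. Neural Syst.* **15** 243–62

Smith R 1985 Maximum likelihood estimation in a class of nonregular cases *Biometrika* **72** 67–90

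Smith R 1994 Nonregular regression *Biometrika* **81** 173–83

Wang Z, Stocker A and Lee D 2013 Optimal neural population codes for high-dimensional stimulus variables *Neural Information Processing Systems* vol 26

Woodroofe M 1972 Maximum likelihood estimation of a translation parameter of a truncated distribution *Ann. Math. Stat.* **43** 113–22

Yaeli S and Meir R 2010 Error-based analysis of optimal tuning functions explains phenomena observed in sensory neurons *Front. Comput. Neurosci.* **4** 130

Yerxa T, Kee E, DeWeese M and Cooper E 2020 Efficient sensory coding of multidimensional stimuli *PLoS Comput. Biol.* **16** e1008146

Zhang K and Sejnowski T 1999 Neuronal tuning: to sharpen or broaden? *Neural Computation* **11** 75–84
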